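# OUTSTAR: A Method for Interpolation on the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast rates known for smooth interpolation problems use the fact that every sample gradient vanishes at the solution. Under constraints, the sample losses can share a minimizer on the boundary of the domain, where their gradients need not vanish. We ask how fast these problems can be solved under $\kappa$-growth, and find that the answer depends on the modulus of smoothness of the domain. Our method, OUTSTAR, selects interpolating points that lie as far outward as possible. It is minimax optimal on every convex body when $\kappa\ge4$, and on every polytope and $\ell_p$ ball when $\kappa>2$. On the $\ell_p$ ball with $1\le p\le2$, the rate is $n^{-\kappa/(\kappa-p)}$. On a square, quadratic growth yields $n^{-2}$ instead of an exponential rate. We then show that no method whose error degrades gracefully with the minimal objective value can beat $n^{-\kappa/(\kappa-1)}$, on any domain. Optimal adaptation to interpolation is therefore impossible on every domain with a smooth boundary. A second, gradient-based method attains the best graceful rate up to logarithmic factors.

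## 1. Introduction

Given $n$ independent samples from $P$, we consider the problem

$$\text{minimize } f(x)=\mathbb E[F(x;S)]\quad\text{subject to } x\in\mathcal X. \tag{1}$$

The domain $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and convex. It has diameter $D$ and contains the ball of radius $\varrho>0$ about the origin. Each $F(\cdot;s)$ is convex and $\beta$-smooth on $\mathbb R^d$, has gradients of norm at most $G$ on $\mathcal X$, and is normalized **over the domain**: $\min_{x\in\mathcal X}F(x;s)=0$. We write $\mathcal X^\star$ for the solution set and $f^\star$ for the optimal value.

**Definition 1 (Interpolation problem)** *Problem (1) is an interpolation problem if $f^\star=0$, that is, if one point minimizes almost every sample loss over $\mathcal X$.*

**Definition 2 ($\kappa$-growth)** *For $\lambda>0$ and $\kappa\ge2$, $f$ has $(\lambda,\kappa)$-growth if $f(x)-f^\star\ge\frac\lambda\kappa\operatorname{dist}(x,\mathcal X^\star)^\kappa$ on $\mathcal X$.*

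Definition 1 is that of Asi and Duchi [3]. Cheng and Duchi [10] instead take the losses to be non-negative on all of $\mathbb R^d$. Under that assumption, and for $\kappa>2$, their method ADASTAR-G has error

$$\tilde O\Big(n^{-\frac{\kappa}{\kappa-2}}+(f^\star/n)^{\frac{\kappa}{2\kappa-2}}\Big) \tag{2}$$

without knowing $f^\star$. It is fast under interpolation, and it degrades gracefully away from it.

They describe the difference between the two definitions as a normalization. This is accurate when the shared minimizer is an unconstrained minimizer of each loss. It need not be so when the constraint is active.

**Example 1 (Voting classifiers)** Let $h_1,\dots,h_d$ be $\pm1$-valued classifiers, one of which never errs, and let $\mathcal X$ be the $\ell_1$ ball. On a labeled point $(a,b)$, use the logistic loss of the margin $b\sum_ix_ih_i(a)$. One vertex of $\mathcal X$ minimizes every sample loss over $\mathcal X$, yet no sample gradient vanishes there.

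What replaces (2) for such problems? The answer involves a classical quantity from the geometry of normed spaces [19]. Let $\gamma(x)=\inf\{t>0:x\in t\mathcal X\}$ be the gauge of $\mathcal X$.

**Definition 3 (Modulus of smoothness)**

$$\omega(r):=\sup\{\gamma(u+y)+\gamma(u-y)-2\;:\;u\in\partial\mathcal X,\ \|y\|\le r\}.$$

A *corner* is a boundary point with more than one supporting hyperplane. As $r\to0$, we have $\omega(r)\asymp r$ if $\mathcal X$ has a corner, and $\omega(r)=o(r)$ otherwise. For the $\ell_p$ ball with $1<p<\infty$, $\omega(r)\asymp r^{\min(p,2)}$ [19].

### 1.1. Our contributions

1. We give a method, OUTSTAR, whose error on interpolation problems with growth is $O(r_n^\kappa)$, where $r_n$ solves $nr^\kappa=\omega(r)$. It uses none of $\beta,G,\lambda,\kappa$. We prove matching lower bounds, with no logarithmic gap, for every convex body when $\kappa\ge4$ and for the standard domains when $\kappa<4$.

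2. We prove that a method with interpolation error $a\ll n^{-\kappa/(\kappa-1)}$ must have error of order at least $a^{1/\kappa}/n\gg a$ on some problem with $f^\star=O(a)$. On smooth domains, the two goals that ADASTAR-G meets are thus incompatible.

3. We give a stochastic gradient method with high-probability error $\tilde O\big((\sqrt d/n)^{\frac\kappa{\kappa-1}}+(\sqrt d f^\star/n)^{\frac\kappa{2\kappa-1}}\big)$. Both terms are sharp in the worst case over domains.

For $2\le\kappa<4$, our lower bounds do not cover every convex body, and we leave the remaining bodies open.

### 1.2. Related Work

Srebro et al. [23] derive fast rates from the inequality $\|F'\|^2\lesssim\beta F$, as do Cheng and Duchi [10]. Recent work extends this theory to the last iterate [22] and to high-probability bounds for SGD [13]. The inequality fails under Definition 1. Asi and Duchi [3] and Chadha et al. [9] prove linear convergence under growth assumptions that also involve the ratio $F/\|F'\|^2$. Theorem 6 shows that smoothness and growth of $f$ cannot replace those assumptions.

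The closest upper bounds do not use the shape of the boundary. Scenario bounds [8] show that optimizing a fixed linear objective over the interpolators fits a new sample with probability $1-O(d/n)$. Combined with growth, they give the rate $n^{-\kappa/(\kappa-1)}$. OUTSTAR improves on this on every smooth domain when $\kappa>2$. A $\sqrt d$ dependence like that in Theorem 8 appears, without growth, in the small-loss regret bounds of Abernethy et al. [2] and in nested convex body chasing [7]. Curvature of the domain is known to accelerate online learning [14], but those results need a modulus of *convexity*.

Our tools have several sources. Lemma 11 is the stable compression argument of Bousquet et al. [5]. Maximizing a convex function by repeated linearization is the generalized power method [15]. Theorem 7 is a constrained risk inequality in the spirit of Brown and Low [6], and Asi et al. [4] prove a result of that type for private interpolation. Our second method combines barrier regularization [1], the step sizes of Orabona and Pál [21], and the halving scheme of [10, 16].

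**Notation** Norms are Euclidean unless marked, $h'$ is the gradient of $h$, and $D_h$ is its Bregman divergence. A vector $g$ is an *inward normal* at $u$ if $\langle g,x-u\rangle\ge0$ on $\mathcal X$. Let $\mathcal P$ be the class of problems (1) with $(\lambda,\kappa)$-growth, and $\mathcal P_0$ its interpolation problems. Estimators may be randomized and may inspect whole sample losses. Through Theorem 7 and its proof, $\lesssim$ hides constants depending on $\mathcal X,\beta,G,\lambda,\kappa$, and $n$ exceeds such a constant. In Theorem 8 and Proposition 9, constants depend only on $\kappa$.

## 2. Solving Interpolation Problems on the Boundary

The main risk comes from a rare sample that pushes toward the boundary. Its loss is linear in our depth inside $\mathcal X$, whereas a loss with vanishing gradient is at most quadratic in our distance from the solution.

**Example 2 (The minimum-norm interpolator is slow)** Let $\mathcal X$ be the unit ball, $\|u\|=1$, $r=n^{-1/(\kappa-1)}$ and $v=(1-r)u$. The loss is $\frac12\operatorname{dist}(x,[u,v])^2$, and with probability $1/(2n)$ we add $1-\langle u,x\rangle$ to it. The calculation in Appendix B shows that this problem has $\kappa$-growth around $u$, uniformly in $n$. With probability at least $1/2$ the rare term is never seen. The minimum-norm interpolator is then $v$, and $f(v)=\frac12n^{-\kappa/(\kappa-1)}$.

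OUTSTAR breaks ties in the opposite direction. Maximizing $\gamma$ over the interpolators is not a convex problem, so each epoch maximizes the linearization of $\gamma$ at the previous output. Epochs are numbered backward.

**Algorithm 1: OUTSTAR: Outward interpolation**

> **Data:** $F$: sample function; $n$: number of samples; $\mathcal X$: domain
> **Result:** $x_1$: estimate of a minimizer
> $J\leftarrow\lceil\log n\rceil$, $\;x_{J+1}\leftarrow0$
> **for** $j\leftarrow J$ **down to** $1$ **do**
> $\quad$ draw a set $\mathcal S_j$ of $\lfloor n/(2j^2)\rfloor$ fresh samples
> $\quad$ $\theta_j\leftarrow$ the subgradient of $\gamma$ at $x_{j+1}$ of least norm
> $\quad$ $x_j\leftarrow\operatorname{argmax}\{\langle\theta_j,x\rangle:x\in\mathcal X,\ F(x;s)=0\text{ for all }s\in\mathcal S_j\}$, with lexicographic tie-breaking
> **end**
> **return** $x_1$

The analysis rests on a relation between consecutive epochs, proved in Section A.1.1. Let $t_j=\operatorname{dist}(x_j,\mathcal X^\star)$ and $V_j=P(\{s:F(x_j;s)>0\})$.

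**Lemma 4** *On an interpolation problem, almost surely for all $j\le J$,*

$$f(x_j)\le V_j\Big[\frac\beta2t_j^2+GD\big(\omega(t_j)+\omega(2t_{j+1})\big)\Big].$$

To solve this recurrence, we fix an exponent $p\in[1,2]$ with $p<\kappa$ such that

$$\omega(s)\lesssim(s/r)^p\,\omega(r)\qquad\text{for }0<r\le s\le2D. \tag{3}$$

Every convex body satisfies (3) with $p=2$ by Lemma 10, so this is no restriction when $\kappa>2$. Let $r_n$ be the largest root of

$$nr^\kappa=\omega(r).$$

It exists because $\omega$ is continuous, $\omega(r)\le2r/\varrho$, and $\omega(r)\gtrsim r^p$ near zero. We prove the next theorem in Appendix A.

**Theorem 5** *Suppose (3) holds with $p<\kappa$. On every problem in $\mathcal P_0$ and for every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$f(x_1)\lesssim r_n^\kappa\,\log^{\frac\kappa{\kappa-p}}(e/\delta).$$

*In particular, $\mathbb E f(x_1)\lesssim r_n^\kappa$.*

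The matching lower bound is proved in Appendix B. Here and in Theorem 7, $\lambda_0>0$ depends only on $\mathcal X,\beta,G,\kappa$. The condition $\lambda\le\lambda_0$ lets the hard losses have the required growth within the smoothness and gradient bounds.

**Theorem 6** *Let $\lambda\le\lambda_0$. Then*

$$\inf_{\hat x}\sup_{\mathcal P_0}\mathbb Ef(\hat x)\asymp r_n^\kappa$$

*in each of the following cases:*

*(i) $\omega(r)\gtrsim r^{\kappa/2}$ near zero. This includes every convex body if $\kappa\ge4$, and every body with a corner if $\kappa\ge2$.*

*(ii) $\omega(r)\lesssim r^2$ and $\kappa>2$.*

*(iii) $\mathcal X$ is an $\ell_p$ ball with $1<p<2$, and $\kappa\ge2$.*

| Domain | Growth | Minimax rate |
|---|---|---|
| polytope, or any body with a corner | $\kappa\ge2$ | $n^{-\kappa/(\kappa-1)}$ |
| $\ell_p$ ball, $1<p<2$ | $\kappa\ge2$ | $n^{-\kappa/(\kappa-p)}$ |
| $\ell_p$ ball, $2\le p<\infty$ | $\kappa>2$ | $n^{-\kappa/(\kappa-2)}$ |

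The interpolation rate in (2) therefore survives on the Euclidean ball, while a single corner destroys it.

## 3. Adapting to Interpolation on the Boundary

OUTSTAR assumes exact interpolation. Say that a method *degrades gracefully from rate $a_n$* if $\mathbb Ef(\hat x)\lesssim a_n+f^\star$ throughout $\mathcal P$. This is a weak requirement. By Young's inequality, a guarantee of the form (2) would imply it with $a_n=\tilde O(n^{-\kappa/(\kappa-2)})$. The next theorem, proved in Appendix C, rules out such a guarantee on every domain.

**Theorem 7** *Let $\lambda\le\lambda_0$. There is $c>0$, independent of $n$, with the following property. Suppose an estimator has $\mathbb Ef(\hat x)\le a$ throughout $\mathcal P_0$, where $0<a\le cn^{-\kappa/(\kappa-1)}$. Then some problem in $\mathcal P$ has*

$$f^\star\le2^{\kappa+1}a\qquad\text{and}\qquad\mathbb Ef(\hat x)-f^\star\ge\frac G{32n}\Big(\frac{4\kappa a}\lambda\Big)^{1/\kappa}.$$

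*Consequently, graceful degradation from rate $a_n$ forces $a_n\gtrsim n^{-\kappa/(\kappa-1)}$.*

If $\mathcal X$ has no corner and $\kappa>2$, then $r_n^{\kappa-1}=\omega(r_n)/(nr_n)=o(1/n)$. By Theorems 5 and 7, no method on such a domain is both graceful and rate-optimal under interpolation. On the ball with $\kappa=3$, the optimal interpolation rate is $n^{-3}$, but a graceful method cannot beat $n^{-3/2}$.

We now attain the graceful rate. Algorithm 2 halves a search radius, and Algorithm 3 solves each subproblem with one gradient per sample. Its regularizer has two parts. A barrier controls the component of the gradient that points into the boundary, and a quadratic controls the rest.

**Algorithm 2: BARSTAR: Adapting to $f^\star$ and growth**

> **Data:** $F$; $n$; $\mathcal X$; $\beta$; $G$
> **Result:** $z_T$: estimate of a minimizer
> $T\leftarrow\lceil2\log_2n\rceil+1$, $\;z_0\leftarrow0$
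> **for** $k\leftarrow0$ **to** $T-1$ **do**
> $\quad$ $z_{k+1}\leftarrow$ BARRIER-HELPER$(z_k,\,2^{-k}D,\,\lfloor n/T\rfloor)$
> **end**
> **return** $z_T$

**Algorithm 3: BARRIER-HELPER**

> **Data:** $z$: center; $r$: radius; $m$: number of iterations
> **Result:** $\bar x$: estimate of a minimizer over $\mathcal Y=\{x\in\mathcal X:\|x-z\|\le r\}$
> $\Phi\leftarrow$ a $d$-self-concordant barrier for $\mathcal Y$ with $\min\Phi=0$
> $A\leftarrow Gr/\sqrt{d\log m}$, $\;B\leftarrow2\beta+G\sqrt{d\log m}/r$
> $\Psi\leftarrow A\Phi+\frac B2\|\cdot-z\|^2$, $\;K\leftarrow Ad\log m+Br^2/2$, $\;\Delta_0\leftarrow K$
> **for** $i\leftarrow1$ **to** $m$ **do**
> $\quad$ $\alpha_i\leftarrow K/\Delta_{i-1}$
> $\quad$ $x_i\leftarrow\operatorname{argmin}_x\{\sum_{l<i}\langle g_l,x\rangle+\Psi(x)/\alpha_i\}$, $\;g_i\leftarrow F'(x_i;s_i)$
> $\quad$ $\Delta_i\leftarrow\Delta_{i-1}+\sup_y\{\langle g_i,x_i-y\rangle-D_\Psi(y,x_i)/\alpha_i\}$
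> **end**
> **return** $\bar x=\frac1m\sum_ix_i$

Such a barrier always exists [17], though it may be expensive to evaluate. The method needs neither $f^\star,\lambda,\kappa$ nor the normalizing constants of the losses. Appendix D proves the following guarantee.

**Theorem 8** *Let $\Gamma=\beta D+G\sqrt d$ and $\mu=\Gamma\log^{3/2}(n)\log(\log(n)/\delta)/n$, with $n$ larger than an absolute constant. With probability at least $1-\delta$, Algorithm 2 satisfies $f(z_T)-f^\star\lesssim\mu D+\sqrt{\mu Df^\star}$. If $f$ has $(\lambda,\kappa)$-growth and $n\ge\lambda D^{\kappa-1}/\Gamma$, then on the same event*

$$f(z_T)-f^\star\lesssim\lambda^{-\frac1{\kappa-1}}\mu^{\frac\kappa{\kappa-1}}+\lambda^{-\frac1{2\kappa-1}}(\mu f^\star)^{\frac\kappa{2\kappa-1}}.$$

Integrating over $\delta$ and applying Young's inequality shows that BARSTAR degrades gracefully from rate $\tilde O(n^{-\kappa/(\kappa-1)})$. Up to logarithms, it is thus both graceful and optimal whenever $\mathcal X$ has a corner. Our last result, proved in Appendix E, concerns the dependence on $d$ and $f^\star$.

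**Proposition 9** *Let $\mathcal X$ be a cube of diameter $D$, $d\le n$, and $0\le\varphi\le GD/(2\sqrt d)$. There is a family of problems with linear losses and $f^\star\le\varphi$ on which every estimator has worst-case expected excess risk at least $\varepsilon/2$, where*

$$\varepsilon\asymp\frac{GD\sqrt d}n+\sqrt{\frac{GD\sqrt d\,\varphi}n}.$$

*These problems have $(\lambda,\kappa)$-growth with $\lambda=2\kappa\varepsilon/D^\kappa$.*

With these parameters and $\beta=0$, both bounds of Theorem 8 are $\tilde O(\varepsilon)$. Taking $d=n$ and $\varphi=0$ shows that interpolation on the boundary gives no dimension-free improvement over $GD/\sqrt n$.

## Appendix A. Proof of Theorem 5

### A.1. Supporting Lemmas

The gauge is convex, positively homogeneous and $1/\varrho$-Lipschitz. If $\theta\in\partial\gamma(x)$, then $\langle\theta,\cdot\rangle\le\gamma$, with equality at $x$. Part (d) below is classical for norms [12].

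**Lemma 10**

*(a) If $g$ is an inward normal at $u\in\partial\mathcal X$ and $x\in\mathcal X$, then $\langle g,x-u\rangle\le D\|g\|\big(\omega(\|x-u\|)+1-\gamma(x)\big)$.*

*(b) If $u\in\partial\mathcal X$ and $\theta\in\partial\gamma(x)$, then $1-\langle\theta,u\rangle\le\omega(2\|x-u\|)$.*

*(c) For $r\le\varrho/2$ there are $u,v\in\partial\mathcal X$ with $\|u-v\|\le8Dr/\varrho$ whose unit inward normals satisfy $\langle\nu_u,v-u\rangle\ge\frac23\varrho\,\omega(r)$ and $\langle\nu_v,u-v\rangle\ge\frac23\varrho\,\omega(r)$.*

*(d) Inequality (3) holds with $p=2$, and $\omega(r)\gtrsim r^2$ for $r\le2D$.*

**Proof** (a) Assume $g\neq0$. Set $h=-\langle g,u\rangle\in[\varrho\|g\|,D\|g\|]$ and $\theta=-g/h$. Then $\langle\theta,\cdot\rangle\le\gamma$ and $\langle\theta,u\rangle=1$, so $\gamma(2u-x)\ge1+\langle g,x-u\rangle/h$. Now use $\gamma(x)+\gamma(2u-x)-2\le\omega(\|x-u\|)$.

(b) Let $y=x-u$. We have $\gamma(u+2y)\ge\langle\theta,2x-u\rangle=2\gamma(x)-\langle\theta,u\rangle$. Since $u=\frac23x+\frac13(u-2y)$, convexity gives $\gamma(u-2y)\ge3-2\gamma(x)$. Add the two inequalities.

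(c) Let $w\in\partial\mathcal X$ and $y$ attain $\omega(r)$, and put $a_\pm=\gamma(w\pm y)$. Then $|a_\pm-1|\le r/\varrho\le\frac12$. The boundary points $u=(w+y)/a_+$ and $v=(w-y)/a_-$ each lie within $2r(1+D/\varrho)\le4Dr/\varrho$ of $w$. Define $h\ge\varrho$ and $\theta$ from $\nu_u$ as in (a). Then $2\ge\langle\theta,2w\rangle=a_++a_-\langle\theta,v\rangle$, so

$$\frac{a_-}h\langle\nu_u,v-u\rangle=a_-(1-\langle\theta,v\rangle)\ge a_++a_--2=\omega(r).$$

The argument at $v$ is symmetric.

(d) Let $r\le s\le\varrho/2$, $k=\lceil2s/r\rceil$, $u\in\partial\mathcal X$ and $\|y\|\le s/k$. With $\phi(j)=\gamma(u+jy)$,

$$\phi(k)+\phi(-k)-2\phi(0)=\sum_{|j|<k}(k-|j|)\big[\phi(j+1)+\phi(j-1)-2\phi(j)\big].$$

Each $\phi(j)$ lies in $[\frac12,\frac32]$. By homogeneity, each bracket is at most $\phi(j)\,\omega(\|y\|/\phi(j))\le\frac32\omega(r)$. The weights sum to $k^2$, so $\omega(s)\le\frac{27}2(s/r)^2\omega(r)$.

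If $u$ has maximal norm in $\mathcal X$ and $0\ne y\perp u$, then $u\pm y\notin\mathcal X$. Hence $\omega$ is bounded above and below by positive constants on $[\varrho/2,2D]$. This extends the bound to $s\le2D$. Taking $s=2D$ gives $\omega(r)\gtrsim r^2$. □

**Lemma 11** *Let $Z=\max\{1,\max_jnV_j/j^3\}$. On an interpolation problem, $\mathbb P(Z>z)\le5e^{3d+1-z/4}$ for $z\ge1$.*

**Proof** Fix $j$, condition on $\theta_j$, and let $m=|\mathcal S_j|$. Order $\mathbb R^d$ lexicographically, first by $\langle\theta_j,x\rangle$ and then by coordinates. The set $U$ of points of $\mathcal X$ strictly above $x_j$ is convex. The convex sets $\{x\in\mathcal X:F(x;s)=0\}$, $s\in\mathcal S_j$, have a common point, but none in $U$. By Helly's theorem, at most $d$ of them already have no common point in $U$. Every subsample containing these has the same solution $x_j$.

Split $\mathcal S_j$ into $2d$ fixed blocks of size at least $\lfloor m/(2d)\rfloor$. Then $x_j$ is the solution for some union of $d$ blocks, and it fits all the remaining samples. There are at most $4^d$ such unions. The solution for each is independent of the remaining samples, which number at least $m/2-d$. For $t\le1$ we get

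$$\mathbb P(V_j>t)\le4^de^{-t(m/2-d)}\le e^{3d+1}e^{-tn/(4j^2)}.$$

The bound is trivial for $t>1$. Set $t=zj^3/n$ and sum over $j$. □

#### A.1.1. Proof of supporting Lemma 4

Let $u$ and $u'$ be the minimizers nearest to $x_j$ and $x_{j+1}$. For almost every $s$ we have $F(u;s)=0$, so $F'(u;s)$ is an inward normal at $u$ and

$$F(x_j;s)\le\langle F'(u;s),x_j-u\rangle+\tfrac\beta2t_j^2.$$

If $\mathcal X^\star$ meets the interior of $\mathcal X$, then $0$ is the global minimum of almost every loss, and $F'(u;s)=0$.

Otherwise $u,u'\in\partial\mathcal X$. The point $u'$ is almost surely feasible in epoch $j$, so Lemma 10(b) gives

$$1-\gamma(x_j)\le1-\langle\theta_j,x_j\rangle\le1-\langle\theta_j,u'\rangle\le\omega(2t_{j+1}).$$

Lemma 10(a) then bounds the inner product by $GD(\omega(t_j)+\omega(2t_{j+1}))$. In either case, integrate over $\{s:F(x_j;s)>0\}$. □

### A.2. Proof of result

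Let $\tau_j=\max(1,t_j/r_n)$. By Lemma 10(d), the bracket in Lemma 4 is $\lesssim\omega(\max(t_j,t_{j+1}))$. Using (3), $\omega(r_n)=nr_n^\kappa$ and $V_j\le Zj^3/n$, we obtain

$$\frac\lambda\kappa t_j^\kappa\le f(x_j)\lesssim Zj^3\max(\tau_j,\tau_{j+1})^p\,r_n^\kappa. \tag{4}$$

Thus $\tau_j^\kappa\le CZj^3\max(\tau_j,\tau_{j+1})^p$ for a constant $C\ge1$. Define

$$b_j=\Big(\log\tau_j-\frac{\log(CZ)}{\kappa-p}\Big)_+.$$

Then $\kappa b_j\le3\log j+p\max(b_j,b_{j+1})$. Whichever term attains the maximum,

$$b_j\le\frac{3\log j}{\kappa-p}+\frac p\kappa\,b_{j+1}.$$

Since $\omega(r)\gtrsim r^p$, we have $r_n\gtrsim n^{-1/(\kappa-p)}$, and so $b_{J+1}\lesssim\log n\le J$. Unrolling the recurrence gives $\max(b_1,b_2)\lesssim1+J(p/\kappa)^{J-1}\lesssim1$. Hence $\max(\tau_1,\tau_2)\lesssim Z^{1/(\kappa-p)}$.

Inequality (4) at $j=1$ now yields $f(x_1)\lesssim Z^{\kappa/(\kappa-p)}r_n^\kappa$. Both claims follow from Lemma 11.

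## Appendix B. Proof of Theorem 6

Theorem 5 applies in all three cases. When $\kappa=2$, we use (3) with $p=1$ in case (i), and with the exponent of the ball in case (iii). It remains to prove the lower bound.

Write $r=r_n$ and $b=\frac12\min(\beta,G/D)$. We will choose $u,v\in\mathcal X$ with $0<\|u-v\|\lesssim r$. Set $H(x)=\frac b2\operatorname{dist}(x,[u,v])^2$. Under $P_u$, the loss is $H+Q_u$ with probability $1/(2n)$ and $H$ otherwise, where

$$Q_u(x)=\tfrac G2\langle\nu_u,x-u\rangle\ \text{ in cases (i) and (iii)},\qquad Q_u(x)=\tfrac b2\|x-u\|^2\ \text{ in case (ii)}.$$

Here $\nu_u$ is a unit inward normal at $u$. These losses satisfy the standing assumptions and vanish at $u$. Their mean is $f_u=H+Q_u/(2n)$. Define $P_v$ and $f_v$ symmetrically.

For $x\in\mathcal X$, let $(1-\tau)u+\tau v$ be its projection on $[u,v]$, and let $e$ be its distance from that segment. We show below that

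$$f_u(x)\gtrsim e^2+\tau^2r^\kappa,\qquad f_v(x)\gtrsim e^2+(1-\tau)^2r^\kappa, \tag{5}$$

with constants independent of $\lambda$ and $n$.

This suffices. Since $\|x-u\|^\kappa\lesssim e^\kappa+\tau^\kappa r^\kappa\lesssim e^2+\tau^2r^\kappa$, and likewise at $v$, both problems lie in $\mathcal P_0$ when $\lambda\le\lambda_0$. Under either one, all $n$ losses equal $H$ with probability at least $\frac12$. The average of the two risks is therefore at least $\frac14\min_{\mathcal X}(f_u+f_v)\gtrsim r^\kappa$.

By symmetry we check (5) only for $f_u$. The term $e^2$ comes from $H$.

**Case (i)** Take $u,v$ from Lemma 10(c), and put $h=\frac23\varrho\,\omega(r)$. If $e\ge\tau h/2$, then $H(x)\gtrsim\tau^2\omega(r)^2\gtrsim\tau^2r^\kappa$. Otherwise $\langle\nu_u,x-u\rangle\ge\tau h-e\ge\tau h/2$, so $Q_u(x)/n\gtrsim\tau\omega(r)/n\ge\tau^2r^\kappa$. Example 2 is the same calculation with $r$ in place of $h$ and $\omega(r)$.

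**Case (ii)** Take any $u,v\in\mathcal X$ at distance $r$. Projections are non-expansive, so $\|x-u\|\ge\tau r$. Thus $Q_u(x)/n\gtrsim\tau^2r^2/n\gtrsim\tau^2\omega(r)/n=\tau^2r^\kappa$.

**Case (iii)** Take $u,v=((1-r^p)^{1/p},\pm r,0,\dots,0)$, and let $\psi(x)=\sum_i|x_i|^p$. Then $\nu_u=-\psi'(u)/\|\psi'(u)\|$ and $\|\psi'(u)\|\le2p$. Since $\psi(x)\le\psi(u)$,

$$2p\,\langle\nu_u,x-u\rangle\ge\langle\psi'(u),u-x\rangle\ge D_\psi(x,u).$$

Keep only the second coordinate of $D_\psi$. Clipping $x_2$ to $[-r,r]$ can only decrease that term, and the clipped value is $r-2\tau r$. The function $|t|^p$ is $p(p-1)r^{p-2}$-strongly convex on $[-r,r]$. Hence $Q_u(x)/n\gtrsim\tau^2r^p/n\asymp\tau^2r^\kappa$.

## Appendix C. Proof of Theorem 7

Let $u$ be a boundary point nearest the origin. Then $\nu=-u/\|u\|$ is an inward normal at $u$. Set

$$\ell(x)=\langle\nu,x-u\rangle,\qquad w=(4\kappa a/\lambda)^{1/\kappa},\qquad v=u+w\nu.$$

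Choose $c$ so small that $w\le\varrho$ and $2^{\kappa-1}\lambda w^{\kappa-1}\le G/(4n)$. In particular, $v\in\mathcal X$.

Let $H(x)=\frac{2^{\kappa-1}\lambda}\kappa\|x-v\|^\kappa$ for $\|x-v\|\le D$, continued linearly in $\|x-v\|$ beyond that radius. For $\lambda\le\lambda_0$, this function is convex, $\beta$-smooth and $G$-Lipschitz.

**The interpolation problem** Under $P_0$, the loss is always $H$. This problem lies in $\mathcal P_0$, and $H(x)\ge2a$ whenever $\|x-v\|\ge w/2$. By Markov's inequality, the estimator satisfies $\|\hat x-v\|<w/2$ with probability at least $\frac12$ when given $n$ copies of $H$.

**The perturbation** Under $P_1$, the loss is $G\ell$ with probability $q=1/(2n)$ and $H$ otherwise. So $f=(1-q)H+qG\ell$, and $f'(u)=\sigma\nu$ with

$$\sigma\ge\frac G{2n}-2^{\kappa-1}\lambda w^{\kappa-1}\ge\frac G{4n}.$$

The Bregman divergence of $\frac1\kappa\|\cdot\|^\kappa$ between $x$ and $y$ is at least $\frac{2^{2-\kappa}}\kappa\|x-y\|^\kappa$ [11, Lemma 4]. Since $1-q\ge\frac12$, for $x\in\mathcal X$ we get

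$$f(x)-f(u)\ge\frac G{4n}\ell(x)+\frac\lambda\kappa\|x-u\|^\kappa.$$

Thus $P_1$ lies in $\mathcal P$, its minimizer is $u$, and $f^\star\le H(u)=2^{\kappa+1}a$.

Under $P_1$, all $n$ losses equal $H$ with probability at least $\frac12$. So with probability at least $\frac14$ we have $\|\hat x-v\|<w/2$, and hence $\ell(\hat x)\ge w/2$. The expected excess risk is at least $Gw/(32n)$.

For the last claim, a graceful method has interpolation error at most some $a\asymp a_n$. Either $a>cn^{-\kappa/(\kappa-1)}$, or the problem above gives $a^{1/\kappa}/n\lesssim a$. Both alternatives imply $a_n\gtrsim n^{-\kappa/(\kappa-1)}$.

## Appendix D. Proof of Theorem 8

### D.1. Supporting Lemmas

Fix one call of Algorithm 3 with $m\ge3$. Note that $AB\ge G^2$, $B\ge2\beta$ and $K\ge Gr$. Let $\tilde F(\cdot;s)=F(\cdot;s)-\min_{\mathcal Y}F(\cdot;s)$ and $\tilde f=\mathbb E\tilde F$. On $\mathcal Y$ we have $0\le\tilde F\le2Gr\le2K$ and $\tilde F\le F$.

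Write $\|v\|_x^2=\langle v,\nabla^2\Phi(x)v\rangle$, and let $x_c$ minimize $\Phi$. We use three standard properties of $d$-self-concordant barriers [20, Chapter 4; 1]. For interior points $x,y$ of $\mathcal Y$ and any $y_0\in\mathcal Y$:

- $x+v\in\mathcal Y$ whenever $\|v\|_x\le1$.
- $D_\Phi(y,x)\ge\|y-x\|_x-\log(1+\|y-x\|_x)$.
- $\Phi\big((1-\frac1m)y_0+\frac1mx_c\big)\le d\log m$.

The next lemma takes the place of $\|F'\|^2\lesssim\beta F$.

**Lemma 12** *For interior points $x,y$ of $\mathcal Y$ and $\alpha>0$,*

$$\langle F'(x;s),x-y\rangle-D_\Psi(y,x)/\alpha\le\alpha\tilde F(x;s).$$

**Proof** Let $z_s$ minimize $F(\cdot;s)$ over $\mathcal Y$. Write $\tilde F=\ell+h$ with $\ell(x)=\langle F'(z_s;s),x-z_s\rangle$. Then $\ell\ge0$ on $\mathcal Y$. By convexity $h\ge0$ on all of $\mathbb R^d$, so $\|h'\|^2\le2\beta h$ and

$$\langle h'(x),x-y\rangle-\frac B{4\alpha}\|x-y\|^2\le\frac{\alpha\|h'(x)\|^2}B\le\alpha h(x).$$

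Let $t=\ell(x)-\ell(y)$ and $M=AD_\Phi(y,x)+\frac B4\|x-y\|^2$. It remains to show $t-M/\alpha\le\alpha\ell(x)$.

We may assume $t>0$, so that $0<t\le\ell(x)$. The point $x+(y-x)/\|y-x\|_x$ lies in $\mathcal Y$, where $\ell\ge0$. Hence $\|y-x\|_x\ge t/\ell(x)$. Also $\|x-y\|\ge t/G$. The function $\xi-\log(1+\xi)$ is increasing, and is at least $\xi^2/4$ on $[0,1]$. Therefore

$$M\ge\frac{t^2}4\Big(\frac A{\ell(x)^2}+\frac B{G^2}\Big)\ge\frac{t^2\sqrt{AB}}{2G\ell(x)}\ge\frac{t^2}{2\ell(x)}.$$

Maximizing over $t$ gives $t-M/\alpha\le\alpha\ell(x)/2$. □

**Lemma 13** *For an absolute constant $C$, with probability at least $1-\delta$,*

$$\sqrt{f(\bar x)}\le\sqrt{\min_{\mathcal Y}f}+C\sqrt{K\log(2/\delta)/m}.$$

**Proof** Let $y$ minimize $f$ over $\mathcal Y$. Set $\zeta_i=\Delta_i-\Delta_{i-1}$, $S=\sum_i\tilde F(x_i;s_i)$ and $S_y=\sum_i\tilde F(y;s_i)$.

*Bounding the regret.* Let $W_i$ be the minimal value in the definition of $x_i$, for $i\le m+1$. Since $\Psi\ge0$ and $\alpha_i$ is non-increasing, $W_1\ge0$ and

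$$W_{i+1}\ge W_i+\inf_x\{D_\Psi(x,x_i)/\alpha_i+\langle g_i,x\rangle\}=W_i+\langle g_i,x_i\rangle-\zeta_i.$$

The point $y'=(1-\frac1m)y+\frac1mx_c$ has $\Psi(y')\le K$, so $W_{m+1}\le\sum_i\langle g_i,y'\rangle+\Delta_m$. Also $\|y-y'\|\le2r/m$. Convexity now gives

$$S-S_y\le\sum_i\langle g_i,x_i-y\rangle\le2\Delta_m-K+2Gr\le2\Delta_m+K.$$

We have $0\le\zeta_i\le2Gr\le2\Delta_{i-1}$. With Lemma 12 this yields $\Delta_i^2-\Delta_{i-1}^2\le4\Delta_{i-1}\zeta_i\le4K\tilde F(x_i;s_i)$. Thus $\Delta_m\le K+2\sqrt{KS}$, and for any fixed $\xi\in(0,\frac12]$,

$$(1-\xi)S\le S_y+7K/\xi.$$

*Passing to the population.* Let $L=\log(2/\delta)$. For $t\in[0,1]$ we have $e^{\pm\xi t}\le1+(\pm\xi+\xi^2)t$. Apply this to $\tilde F/(2K)$, and use Markov's inequality on the two resulting exponential supermartingales. With probability at least $1-\delta$,

$$(1-\xi)\sum_i\tilde f(x_i)\le S+\frac{2KL}\xi,\qquad S_y\le(1+\xi)m\tilde f(y)+\frac{2KL}\xi.$$

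Combine the three inequalities with Jensen's inequality and $\tilde f(y)\le f(y)$. Since $f-\tilde f$ is constant,

$$f(\bar x)-f(y)\lesssim\xi f(y)+\frac{KL}{\xi m}.$$

The deterministic choice $\xi=\min\{\frac12,\sqrt{KL/(mf(y))}\}$ bounds the right side by a constant times $KL/m+\sqrt{KLf(y)/m}$. Taking square roots proves the lemma. □

### D.2. Proof of result

Call $k$ has radius $R_k=2^{-k}D$, domain $\mathcal Y_k$, and $K\lesssim\Gamma R_k\sqrt{\log n}$. By Lemma 13 and a union bound, with probability at least $1-\delta$, every $k$ satisfies

$$\sqrt{f(z_{k+1})}\le\sqrt{\min_{\mathcal Y_k}f}+C\sqrt{\mu R_k}.$$

Let $k_0\le T-1$ be the last index for which $\mathcal Y_{k_0}$ meets $\mathcal X^\star$. It exists because $\mathcal Y_0=\mathcal X$. Put $R=R_{k_0}$. For $k>k_0$ we use $\min_{\mathcal Y_k}f\le f(z_k)$. Summing the geometric series gives $\sqrt{f(z_k)}\le\sqrt{f^\star}+4C\sqrt{\mu R}$, so

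$$f(z_k)-f^\star\lesssim\mu R+\sqrt{\mu Rf^\star}\qquad\text{for all }k>k_0. \tag{6}$$

Since $R\le D$, the first claim follows.

Now assume growth, and define

$$\bar R=\max\Big\{(\mu/\lambda)^{\frac1{\kappa-1}},\ (\mu f^\star/\lambda^2)^{\frac1{2\kappa-1}}\Big\}.$$

If $k_0<T-1$, then $\operatorname{dist}(z_{k_0+1},\mathcal X^\star)>R/2$. Growth and (6) give $\lambda R^\kappa\lesssim\mu R+\sqrt{\mu Rf^\star}$, so $R\lesssim\bar R$.

If $k_0=T-1$, then $R^{\kappa-1}\le D^{\kappa-1}/n^2\le\Gamma/(\lambda n)\le\mu/\lambda$, so $R\le\bar R$.

Both $\mu\bar R$ and $\sqrt{\mu\bar Rf^\star}$ are at most $\lambda\bar R^\kappa$. Hence (6) gives $f(z_T)-f^\star\lesssim\lambda\bar R^\kappa$, which is the second claim.

## Appendix E. Proof of Proposition 9

We use Assouad's method [18]. Let $\mathcal X=[-a,a]^d$ with $a=D/(2\sqrt d)$, and set

$$q=\max\Big\{\frac d{8n},\frac\varphi{Ga}\Big\}\le1,\qquad\eta=\sqrt{\frac d{8nq}}\le1,\qquad\varepsilon=qGa\eta.$$

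Then $\varepsilon=\max\{Gad/(8n),\sqrt{Gad\varphi/(8n)}\}$, which has the stated order.

Fix $w\in\{\pm1\}^d$. With probability $1-q$ the loss is zero. Otherwise we draw $i$ uniformly from $\{1,\dots,d\}$ and a sign $\sigma$ with mean $\eta w_i$, and the loss is $G(a-\sigma x_i)$.

The minimizer is $aw$, and $f^\star=qGa(1-\eta)$. This value is zero if $q=d/(8n)$, and at most $\varphi$ otherwise. The stated growth holds because

$$f(x)-f^\star=\frac\varepsilon{ad}\|x-aw\|_1\ge\frac{2\varepsilon}{D^2}\|x-aw\|^2\ge\frac{2\varepsilon}{D^\kappa}\|x-aw\|^\kappa.$$

Flipping $w_i$ changes the law of one sample by squared Hellinger distance $\frac{2q}d(1-\sqrt{1-\eta^2})\le\frac1{4n}$. The laws of the $n$ samples are therefore within total variation distance $\frac12$. For uniformly random $w$, every estimator then has $\mathbb E|\hat x_i-aw_i|\ge a/2$ for each $i$. Summing over $i$ gives expected excess risk at least $\varepsilon/2$.
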